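# OPERATIONAL TIME IN A SHORT CALENDAR WINDOW

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how short a record of events may be if it is to be used for forecasting with the operational time model $p(x,y)=f_1(x)f_2(y\phi(x))$ of Lee, Mammen, Nielsen and Park. We suppose that $n$ events are observed in a calendar window of small width $w$, that $f_1$ and $\phi$ have two derivatives and $f_2$ has three, and that certain monotonicity and nondegeneracy conditions hold. Locally uniformly consistent estimation of $\phi$ and of the future density is then possible if and only if $nw^4\to\infty$. The local minimax rate at a point is $(nw^4)^{-1/2}+(nw^2)^{-2/5}$. If estimation must cross an inflection point of the log-log plot of $f_2$, the first term becomes $\min\{(nw^4)^{-2/5},(nw^5)^{-1/2}\}$. Without such a point, and for $n^{-1/4}\ll w\ll n^{-1/12}$, we find the efficiency bound and attain it. We also show that the original estimator of $\phi$, with its prescribed bandwidths, has an error of exact order $n^{-1/5}$ in one of its authors' examples, contrary to the stated rate $n^{-2/5}$.

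**1. Introduction.** An in-sample forecast is made by fitting a structured density to past events and evaluating the fit in the future. An event is described by its time of origin $X$, or cohort, and by its delay $Y$, so that it occurs at calendar time $X+Y$. The method works because old cohorts have already passed through the delays that young cohorts have yet to reach.

The product density $f_1(x)f_2(y)$ was studied by Lee et al. (2015), Mammen, Martínez Miranda and Nielsen (2015) and Hiabu et al. (2016); see Lee et al. (2018) for a review. Lee et al. (2017) gave each cohort its own clock through the model $f_1(x)f_2(y\phi(x))$. They stated that all three functions can be estimated at the rate $n^{-2/5}$, on the run-off triangle and on general supports. This suggests that operational time costs nothing in rate, whatever the support. In all of this work, however, the support is fixed. To our knowledge, it has not been determined how thin the support may become.

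We answer this question for a calendar window $t_0-w\le x+y\le t_0$. This support arises when the recording of events began recently, or when only recent experience is trusted. The assumptions are (C1)–(C4) in Section 2, and the upper bounds require $w$ to be below a small constant. With known $\phi$, consistent forecasting is possible exactly when $w\gg n^{-1/2}$. With unknown $\phi$ the threshold is $w\gg n^{-1/4}$, and further smoothness does not lower it. Above the threshold we give matching lower and upper bounds. The rate has two regimes in general. It has three when the cohorts to be compared are separated by an inflection point of $v\mapsto\log f_2(e^v)$. The gamma, Weibull and lognormal laws have no such point, but the Gompertz law of mortality has one.

Our estimator starts from an idea of Lee et al. (2017), who identified $\phi'/\phi$ by integrating derivatives of $\log p$ against a contrast function. They estimated the contrast from the data, whereas we use fixed polynomials. The difference matters even on the triangle. In Section 6 we show that the estimated contrast causes a bias of order $n^{-1/5}$, so that their Theorems 2 and 5 do not hold as stated. None of our proofs relies on those theorems.

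Several of our tools come from elsewhere. Horowitz (1996) estimated a transformation by integrating a ratio of derivatives. One-step correction with sample splitting goes back to Bickel (1982) and Schick (1986). The loss of information at an inflection point resembles that in regression with a degenerate design; see Gaïffas (2005). We assume one more derivative for $f_2$ than Lee et al. (2017), as is also done for pointwise rates in additive models with an unknown link; see the discussion in Section 2 of Horowitz and Mammen (2007). Our lower bounds apply a fortiori to twice differentiable $f_2$. We do not prove the upper bounds in that generality.

**2. The model.** Fix $t_0>1$, and let $w=w_n$ be known, with $0<w\le(t_0-1)/2$. The data $(X_i,Y_i)$, $1\le i\le n$, are independent with density
$$p(x,y)=w^{-1}\exp\{a(x)+g(y\phi(x))-\nu\},\qquad \phi=e^{\theta},\quad\theta(0)=0,\tag{2.1}$$
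on the window $\{(x,y):0\le x\le1,\ t_0-w\le x+y\le t_0\}$. Here $\nu$ is the normalizing constant, $f_1\propto e^a$ and $f_2=e^g$. Outside the window, (2.1) defines the density to be forecast. Put
$$\tau(x)=(t_0-x)\phi(x),\qquad\psi(z)=zg'(z),\qquad\Psi=\psi\circ\tau .$$
Thus $\tau(x)$ is the present operational age of cohort $x$.

The parameter $\eta=(a,g,\theta)$ belongs to $C^2[0,1]\times C^3[0,\infty)\times C^2[0,1]$. Its norm is the sum of the supremum norms of the three functions and of their derivatives up to these orders. For a constant $M$, let $\mathcal H$ be the open set of parameters satisfying the following conditions:

(C1) The norm of $\eta$ is less than $M$.

(C2) $\tau'<-1/M$ on $[0,1]$.

(C3) $|\psi'|+|\psi''|>1/M$ on $[\tau(1)/2,\tau(0)]$.

The values of $g$ outside the interval in (C3) affect neither the data nor our targets. We call a cohort $x$ *critical* if $\psi'(\tau(x))=0$. For the gamma, Weibull and lognormal laws, $\psi'<0$. For the Gompertz law, $g(z)=\beta z-\alpha e^{\beta z}$ with $\beta>0$ and $0<\alpha<1$, and $\psi'(z)=\beta\{1-\alpha(1+\beta z)e^{\beta z}\}$ has one simple zero.

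We consider two targets $F=F(\eta)$ at a fixed $x_1\in(0,1]$. Each has an associated cohort $\xi<x_1$ and a weight function $\omega$.

- *Time transformation.* Here $F=\log\phi(x_1)$, $\xi=0$ and $\omega\equiv1$.
- *Forecast.* Here $F=\log p(x_1,y_1)$, where $x_1+y_1>t_0$ and $y_1\phi(x_1)<\tau(0)$. The last inequality says that the forecast is in-sample. We put $\xi=\tau^{-1}(y_1\phi(x_1))$ and $\omega=\Psi(\xi)-\Psi$.

Our results are local around a parameter $\eta_0\in\mathcal H$ at which we assume:

(C4) Neither $\xi$ nor $x_1$ is critical, and $\omega(x_1)\ne0$.

We speak of the *regular case* if $[\xi,x_1]$ contains no critical cohort under $\eta_0$, and of the *critical case* otherwise. In the regular case (C4) holds automatically.

We next derive the identity behind our estimator. Put $S=(t_0-X-Y)/w$, and write $y=t_0-x-ws$. The pair $(X,S)$ has a density $\pi$ on $[0,1]^2$ with logarithm $L(x,s)=a(x)-\nu+g(y\phi(x))$. Differentiation gives
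$$wL_x=wa'+(1-\theta'y)L_s .$$
For a polynomial $K(s)$ with $K(0)=K(1)=0$, define
$$A_K(x)=w^{-2}\int_0^1(yK'-wK)L\,ds,\qquad B_K(x)=w^{-2}\int_0^1(K'L+wKL_x)\,ds .$$
Since $yK'-wK=\partial_s(yK)$, integration by parts yields
$$B_K=\theta'A_K+w^{-1}a'\int_0^1K,\qquad A_K=w^{-1}\int_0^1K(s)\psi(y\phi)\,ds.\tag{2.2}$$

We use three polynomials. Let $H_1=s^2(1-s)^2/2$, $H_2=(s-1/2)H_1$ and $K_j=H_j'$. With $\mathbf A=(A_{K_1},A_{K_2})$ and $\mathbf B=(B_{K_1},B_{K_2})$,
$$\mathbf B=\theta'\mathbf A,\qquad A_{K_j}=\phi\int_0^1H_j(s)\psi'(y\phi)\,ds.\tag{2.3}$$
The second coordinate is needed near critical cohorts, where the first may vanish. For $J=6s(1-s)$ we obtain
$$a'=wB_J-\theta'\gamma,\qquad\gamma:=wA_J=\int_0^1J(s)\psi(y\phi)\,ds.\tag{2.4}$$

**3. Lower bounds.** Define
$$r_n=(nw^2)^{-2/5}+\begin{cases}(nw^4)^{-1/2}&\text{in the regular case},\\ \min\{(nw^4)^{-2/5},(nw^5)^{-1/2}\}&\text{in the critical case}.\end{cases}$$
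It is convenient to write
$$\varepsilon=(nw^4)^{-1/2},\qquad h=\varepsilon^{2/5},\qquad k=\max(w,h),\qquad b=(nw^2)^{-1/5}.$$
Then $w\varepsilon=b^{5/2}$, and $r_n$ equals $b^2+\varepsilon$ or $b^2+\varepsilon k^{-1/2}$ in the two cases.

The following heuristic explains these rates. Averaged over cohorts, the level, slope and curvature of $\log p$ across the window are seen with errors $n^{-1/2}$, $(nw^2)^{-1/2}$ and $\varepsilon$. After any small change of $\phi$, one can adjust $f_1$ and $f_2$ to restore the level and the slope exactly, for all cohorts at once. Only the curvature is left to identify $\phi$, and it measures $\theta'$ multiplied by a factor proportional to $\psi'\circ\tau$. At a critical cohort this factor vanishes. The resulting gap has to be bridged either by the smoothness of $\theta$ or by the width of the window.

**THEOREM 1.** *Let $F$ be either target, let $\eta_0\in\mathcal H$ satisfy (C4), and let $\mathcal N$ be any neighborhood of $\eta_0$. For every sequence $w_n$ there is $c>0$ such that, for all large $n$,*
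$$\inf_{\hat F}\ \sup_{\eta\in\mathcal N}P_\eta\{|\hat F-F(\eta)|\ge c\min(1,r_n)\}\ge c,$$
*where the infimum is over all estimators.*

The part $\min(1,\varepsilon)$ of this bound is proved within a fixed one-parameter family, whose members are infinitely differentiable if $\eta_0$ is. It therefore persists under stronger smoothness assumptions.

**4. Estimation of time transformation and future density.** The estimators in this section depend only on $n,w,t_0,M$ and the target point. We write $\|\cdot\|$ for the $L_2$ norm on $[0,1]$ or $[0,1]^2$. Split the sample into six parts of size $m=\lfloor n/6\rfloor$.

From part 1, compute the piecewise linear projection estimator of $\pi$ on squares with side of order $n^{-1/6}$. Truncate it to $[e^{-2M},e^{2M}]$ and call the result $\tilde\pi$. For a weight $W(x,s)$, any later part gives the estimator
$$\hat\Lambda(W)=\int W(\log\tilde\pi-1)+m^{-1}\sum_i(W/\tilde\pi)(X_i,S_i)$$
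of $\int WL$. We estimate $\int\zeta A_K$ and $\int\zeta B_K$ by
$$\hat A_K[\zeta]=w^{-2}\hat\Lambda\{\zeta(yK'-wK)\},\qquad\hat B_K[\zeta]=w^{-2}\hat\Lambda(\zeta K'-w\zeta'K).$$
In the second formula $\zeta(x)$ must be Lipschitz and vanish at $0$ and $1$. For $\zeta=(\zeta_1,\zeta_2)$, put $\hat{\mathbf A}[\zeta]=\sum_j\hat A_{K_j}[\zeta_j]$, and define $\hat{\mathbf B}[\zeta]$ likewise.

Let $\kappa(t)=(4-6t)1_{[0,1]}(t)$ and $\kappa_{u,b}(t)=b^{-1}\kappa(\pm(t-u)/b)$, with the plus sign for $u\le1/2$ and the minus sign otherwise. The function
$$\chi_u(t)=\int_0^t(\kappa_{u,b}-\kappa_{x_1,b})$$
is a smoothed indicator of $[u,x_1]$. It vanishes at $0$ and $1$, and
$$\int\chi_uf'=f(x_1)-f(u)+O(b^2)\quad\text{if } f''\text{ is bounded}.\tag{4.1}$$

From part 2, estimate $\mathbf A$ by estimating its averages over bins with length of order $\varepsilon^{2/3}$, and estimate $\gamma(u)$ by $w\hat A_J[\kappa_{u,b}]$. Project both estimates in $L_2$ onto the functions whose supremum norm and Lipschitz constant are at most $C_0$. By (2.3) and (2.4), we can choose $C_0=C_0(M,t_0)$ so that $\mathbf A$ and $\gamma$ obey these bounds. Call the projections $\tilde{\mathbf A}$ and $\tilde\gamma$.

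Part 3 gives a pilot estimator $\tilde\vartheta$ of $\theta'$. Divide $[0,1]$ into intervals $I$ with length between $h/2$ and $h$, and let $e_I$ be the tent function of height one on $I$. On $I$, let $\tilde\vartheta$ be the ratio $\hat{\mathbf B}[e_I\tilde{\mathbf A}]/\hat{\mathbf A}[e_I\tilde{\mathbf A}]$, truncated to $[-M,M]$.

Using a later part, we now estimate $\int\chi\theta'$ by
$$\hat T(\chi)=\int\chi\tilde\vartheta+\hat{\mathbf B}[\chi\mathbf q]-\hat{\mathbf A}[\chi\tilde\vartheta\mathbf q],\qquad\mathbf q=\frac{\tilde{\mathbf A}}{\max(|\tilde{\mathbf A}|,h)^2}.\tag{4.2}$$
The estimator of $\log\phi(x_1)$ is $\hat T(\chi_0)$, computed from part 5.

For the forecast, put $\Delta(u)=\log\{y_1\phi(x_1)/\tau(u)\}$. This function is increasing and vanishes at $\xi$. We estimate $\Delta(u)$ and $a(x_1)-a(u)$ by
$$\hat\Delta(u)=\log\frac{y_1}{t_0-u}+\hat T(\chi_u),\qquad\hat a(u)=w\hat B_J[\chi_u]-\hat T(\chi_u\tilde\gamma).$$
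Let $\tilde\xi$ be the Lebesgue measure of $\{u\in[0,x_1]:\hat\Delta(u)<0\}$, computed from part 4. In the next two formulas, $\hat\Delta$ and $\hat a$ are computed from part 5 and $\hat\Lambda$ from part 6.

If $nw^{12}\le1$, the forecast is
$$\hat a(\tilde\xi)+\tilde\gamma(\tilde\xi)\hat\Delta(\tilde\xi)+\hat\Lambda(W_1)-\log w,\tag{4.3}$$
where $W_1(u,s)=\kappa_{\tilde\xi,b_1}(u)\kappa_{0,b_1}(s)$ and $b_1=n^{-1/6}$.

If $nw^{12}>1$, we average along the curve on which the operational age equals $y_1\phi(x_1)$. This curve is $s(u)=(t_0-u)(1-e^{\Delta(u)})/w$. Let $\hat s(u)$ be its plug-in estimate, truncated to $[0,1]$. Let $\Xi=[\tilde\xi-2c_1w,\tilde\xi-c_1w]$, for a small constant $c_1=c_1(M,t_0)$. The forecast is
$$|\Xi|^{-1}\int_\Xi\hat a(u)\,du+\hat\Lambda(W_2)-\log w,\tag{4.4}$$
where $W_2(u,s)=|\Xi|^{-1}1_\Xi(u)\kappa_{\hat s(u),b_2}(s)$ and $b_2=n^{-1/5}/w$.

Undefined expressions are set to zero. For either target, $\hat F$ is the average of the six estimators obtained by permuting the parts cyclically.

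**THEOREM 2.** *Let $F$ be either target, and let $\eta_0\in\mathcal H$ satisfy (C4). There are a neighborhood $\mathcal N$ of $\eta_0$ and $w_0>0$ such that, if $w\le w_0$ and $nw^4\to\infty$, then $\hat F-F(\eta)=O_p(r_n)$ uniformly over $\eta\in\mathcal N$.*

Thus $r_n$ is the local minimax rate. The estimator attains it without being told whether there are critical cohorts.

**COROLLARY 1.** *With $\eta_0$, $\mathcal N$ and $w\le w_0$ as in Theorem 2, either target can be estimated uniformly consistently on $\mathcal N$ if and only if $nw^4\to\infty$. In the submodel where $\phi$ is known to have its value under $\eta_0$, the forecast can be so estimated if and only if $nw^2\to\infty$.*

**5. Efficiency in short windows.** In the regular case, $b^2/\varepsilon=(nw^{12})^{1/10}$. When this ratio tends to zero, the smoothing error is negligible and an exact efficiency theory is available. Let $\pi_0$ be the probability density on $[0,1]$ proportional to $\exp(a+g\circ\tau)$. At $\eta_0$, define
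$$v(x)=\frac{720\,\tau'(x)^2}{\pi_0(x)\,\phi(x)^4\,\psi'(\tau(x))^2},\qquad V=\int_\xi^{x_1}\omega(x)^2v(x)\,dx .$$

**THEOREM 3.** *Let $F$ be either target and let $\eta_0\in\mathcal H$ be in the regular case. Suppose that $nw^4\to\infty$ and $nw^{12}\to0$. Under any sequence $\eta_n\to\eta_0$,*
$$\sqrt{nw^4}\,\{\hat F-F(\eta_n)\}\to N(0,V)\quad\text{in distribution}.$$
*Moreover, for all estimators $F_n$, all neighborhoods $\mathcal N$ of $\eta_0$ and all $t>0$,*
$$\liminf_{n\to\infty}\ \sup_{\eta\in\mathcal N}P_\eta\{\sqrt{nw^4}\,|F_n-F(\eta)|>t\}\ge P\{|N(0,V)|>t\}.$$

The constant is large. For example, take $\phi\equiv1$ and $f_2(z)=e^{-5z}$. For the target $\log\phi(1)$ we have $V\ge720/25$, whatever $f_1$ is, because $\int1/\pi_0\ge1$. With $w=0.1$, the asymptotic standard error falls to $0.05$ only when $n$ exceeds $10^8$.

**6. Estimation with a data-dependent contrast.** We now return to the setting of Lee et al. (2017). The support is the triangle $x,y\ge0$, $x+y\le1$. Put $\ell_1=\partial_x\log p$ and $\ell_2=y\,\partial_y\log p$. Let $\mathrm E_u$, $\mathrm{Cov}_u$ and $\mathrm{Var}_u$ refer to the uniform distribution of $y$ on the section of the triangle at $x=u$. Their estimator (3.2) is
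$$\log\check\phi(x)=\int_0^x\frac{\mathrm{Cov}_u(\hat\ell_1,\hat\ell_2)}{\mathrm{Var}_u(\hat\ell_2)}\,du,\qquad\hat\ell_1=\hat p_x/\hat p,\quad\hat\ell_2=y\hat p_y/\hat p .$$
Here $\hat p,\hat p_x,\hat p_y$ come from a local quadratic fit with a product kernel. In this section and Section A.4 only, $h$ denotes their bandwidth and $K$ their kernel, a symmetric Lipschitz density supported on $[-1,1]$.

Their Theorem 2 assumes that $f_1,f_2,\phi$ are differentiable and bounded away from zero, that $p$ is twice continuously differentiable, that $\psi$ is not constant on any interval $(0,c)$, and that the bandwidths are of order $n^{-1/5}$.

**THEOREM 4.** *Under these assumptions, with a common bandwidth $h\asymp n^{-1/5}$, we have for each $x\in(0,1)$*
$$nh^4\log\frac{\check\phi(x)}{\phi(x)}\ \to\ -c_K\int_0^x\theta'(u)\,\frac{\mathrm E_u(y^2/p)}{\mathrm{Var}_u(\ell_2)}\,du$$
*in probability, where $c_K=\int K^2\int t^2K(t)^2dt\big/\{\int t^2K(t)\,dt\}^2$.*

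Model 2 of their simulation study has $f_1(x)=3/2-x$, $f_2(z)\propto5-3z^2$ and $\phi(x)=1-x^2/2$. It satisfies the assumptions, and the limit is positive for every $x\in(0,1)$. Hence $\check\phi(x)-\phi(x)$ is of exact order $n^{-1/5}$. This contradicts their Theorem 2, and their Theorem 5, which contains it.

Their proof treats the numerator as the only place where two estimated derivatives are multiplied. There the diagonal term cancels by the symmetry of $K$. But the denominator contains $\hat p_y^2$, whose diagonal term does not cancel. Biases of this kind are known for nonlinear functionals of kernel estimators; see Cattaneo, Crump and Jansson (2013).

The rate itself can be recovered under our stronger conditions. After rescaling time, the triangle contains a window of fixed small width, and Theorem 2 applied to the observations in that window gives the pointwise rate $n^{-2/5}$ under (C1)–(C4).

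## APPENDIX

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $w$.

**A.1. Proof of Theorem 1.** Write $\eta_0=(a,g,\theta)$. For a nearby parameter $\eta^*$, put
$$D=a^*(x)+g^*(y\phi^*(x))-a(x)-g(y\phi(x)),$$
and let $\|D\|$ be its norm as a function of $(x,s)$. The log-densities of $(X,S)$ are uniformly bounded. Hence $|\nu^*-\nu|\le C\|D\|$, and the Kullback–Leibler divergence between the two samples is at most $Cn\|D\|^2$. If this divergence is bounded, the error probability in testing $\eta_0$ against $\eta^*$ is bounded away from zero [Tsybakov (2009), Theorem 2.2]. It therefore suffices to find $\eta^*\in\mathcal N$ with $n\|D\|^2\le C$ and $|F(\eta^*)-F(\eta_0)|\ge c\min(1,r_n)$.

By passing to subsequences, we may assume that $w$ converges and that $\varepsilon$ converges in $[0,\infty]$. We need the term of $r_n$ that involves $\varepsilon$ only when $w\to0$, since otherwise $b^2$ dominates. We need the term $b^2$ only when $\varepsilon\to0$.

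*The compensating construction.* Put $G(v)=g(e^v)$ and $\sigma=\log\tau$, so that $G'\circ\sigma=\Psi$ and $G''\circ\sigma=\tau\psi'(\tau)$. Let $\delta$ be smooth, with $\delta(0)=0$, with small $C^2$ norm, and with $\delta'$ supported in a fixed compact subinterval of $(\xi,x_1)$. Put $\theta^*=\theta+\delta$ and $\sigma^*=\sigma+\delta$. By (C2), $(\sigma^*)'\le-c$. Define $d$ by $d\circ\sigma^*=\delta$, and extend it by constants to the real line. Define $G^*(v)=g^*(e^v)$ and $a^*$ by
$$(G^*)'(v)=G'(v-d(v)),\qquad G^*=G\ \text{ on }[\sigma(0),\infty),\qquad a^*=a+G\circ\sigma-G^*\circ\sigma^* .$$
Then $(G^*)'\circ\sigma^*=\Psi$, and so $a^*(x)-a(x)=-\int_0^x\Psi\delta'$.

The $C^2$ norm of $d$ is at most a constant times that of $\delta$. Also, $g'''$ is uniformly continuous on compact sets, and near zero $g^*(z)$ equals $g(ze^{-\delta(1)})$ plus a constant. It follows that $\eta^*\to\eta_0$ as $\delta\to0$ in $C^2$.

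Put $t=\log\{y/(t_0-x)\}$, so that $|t|\le Cw$ in the window. With $\sigma$ and $\sigma^*$ evaluated at $x$,
$$D=\int_0^t\big[G'\{\sigma+r+d(\sigma^*)-d(\sigma^*+r)\}-G'(\sigma+r)\big]dr.\tag{A.1}$$
Since $G^*=G$ in a fixed neighborhood of $\sigma(\xi)$, the value of $D$ at the forecast point is $G(\sigma(\xi)+\delta(x_1))-G(\sigma(\xi))-\int\Psi\delta'$. Thus, for both targets,
$$F(\eta^*)-F(\eta_0)=\int\omega\delta'+O\{\delta(x_1)^2+\|D\|\}.\tag{A.2}$$

*The term $\min(1,\varepsilon)$.* Let $w\to0$. By (C4) we can fix $\delta_0$ with $\int\omega\delta_0'\neq0$. Take $\delta=\lambda\delta_0$, where $\lambda=c\min(1,\varepsilon)$ and $c$ is small. By (A.1), $|D|\le C\lambda w^2$, so $n\|D\|^2\le C$. By (A.2), the separation is of order $\lambda$. This argument applies in both the regular and the critical case.

*The term $\varepsilon k^{-1/2}$.* In the critical case, let $w\to0$ and $\varepsilon\to0$, and let $x_*$ be the first critical cohort after $\xi$. Since $\Psi$ is strictly monotone on $[\xi,x_*]$, we have $\omega(x_*)\ne0$. Let $\varphi$ be a smooth density supported in $[-1,1]$ with $\varphi(0)>0$, and take
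$$\delta'(x)=\lambda k^{-1}\varphi((x-x_*)/k),\qquad\lambda=c\varepsilon k^{-1/2}.$$
Because $\varepsilon\le k^{5/2}$, we have $\lambda\le ck^2$. Hence $\eta^*\in\mathcal N$ for small $c$.

By (A.1), $D$ vanishes unless $|x-x_*|\le Ck$. For such $x$, the two arguments of $G'$ differ by at most $C\lambda w/k$. They lie within $Ck$ of the zero $\sigma(x_*)$ of $G''$, so $|G''|\le Ck$ between them. Hence $|D|\le C\lambda w^2$ and $n\|D\|^2\le Cnw^4\lambda^2k\le C$. By (A.2), the separation is $\lambda|\omega(x_*)+o(1)|$.

*The term $b^2$.* Let $\varepsilon\to0$, so that $b\to0$. Now take $\delta(x)=cb^2\varphi((x-x_1)/b)$, and put
$$\theta^*=\theta+\delta,\qquad g^*=g,\qquad a^*=a+G\circ\sigma-G\circ(\sigma+\delta).$$
Then $\eta^*\in\mathcal N$ for small $c$, and $D=\int_0^t\{G'(\sigma+\delta+r)-G'(\sigma+r)\}dr$. In the window $|D|\le Cw|\delta|$, so $n\|D\|^2\le Cnw^2b^5=C$. For both targets the separation is $\delta(x_1)|\omega(x_1)+o(1)|$, which is of order $b^2$. ∎

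**A.2. Proof of Theorem 2 and Corollary 1.** All bounds below are uniform in $\eta\in\mathcal N$. Put $\rho=|\psi'\circ\tau|$. We first show that, for small $w_0$ and all $t>0$,
$$\operatorname{mes}\{\rho\le t\}\le Ct,\qquad c(\rho+w)\le|\mathbf A|\le C(\rho+w).\tag{A.3}$$
Divide $[0,1]$ into a bounded number of intervals on which $\psi'\circ\tau$ varies by less than $1/(4M)$. If one of them contains a point with $\rho\le1/(4M)$, then (C2) and (C3) show that $\psi'\circ\tau$ is monotone there, with slope at least $1/(2M^2)$ in modulus. This proves the first claim.

For the second, note that $|\psi'(y\phi)-\psi'(\tau)|\le C_1w$. By (2.3) this gives the upper bound, and also $|A_{K_1}|\ge c\rho$ when $\rho\ge2C_1w$. When $\rho<2C_1w$, condition (C3) shows that $\psi''(y\phi)$ has constant sign and modulus at least $1/(2M)$ for $0\le s\le1$. Since $\int H_2=0$, we may subtract from $\psi'(y\phi)$ its value at $s=1/2$ in (2.3). The integrand for $j=2$ then has constant sign, and $|A_{K_2}|\ge cw$.

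*Linear functionals of $L$.* The density $\pi$ has uniformly bounded second derivatives. Bernstein's inequality and a union bound over the squares give $\sup|\tilde\pi-\pi|\le n^{-3/10}$ with probability tending to one. On this event, expansion of the logarithm gives
$$\hat\Lambda(W)-\int WL=(P_m-P)(W/\tilde\pi)+O(n^{-3/5}\|W\|),\tag{A.4}$$
where $P_m$ is the empirical measure of the part in use. Conditionally on the earlier parts, the root mean squared errors of $\hat A_K[\zeta]$ and $\hat B_K[\zeta]$ are therefore at most
$$C\varepsilon\|\zeta\|\qquad\text{and}\qquad C\varepsilon(\|\zeta\|+w\|\zeta'\|).\tag{A.5}$$

*The pilot estimators.* The function $\mathbf A$ is Lipschitz, $\gamma''$ is bounded, and projection onto a closed convex set containing the target does not increase the error. By (A.5) and the usual bias–variance calculation,
$$\|\tilde{\mathbf A}-\mathbf A\|=O_p(\varepsilon^{2/3}),\qquad\|\tilde\gamma-\gamma\|=O_p(b^2).$$
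We now condition on parts 1 and 2. We work on the event, of probability tending to one, where (A.4) holds and $\|\tilde{\mathbf A}-\mathbf A\|\le\varepsilon^{5/8}$. The Lipschitz bounds then imply
$$\sup|\tilde{\mathbf A}-\mathbf A|\le C\varepsilon^{5/12}=o(h).\tag{A.6}$$

Fix an interval $I$ in the definition of $\tilde\vartheta$. Put $\zeta=e_I\tilde{\mathbf A}$, $\mu=\max_I|\mathbf A|$ and $Q=\int\zeta\cdot\mathbf A$. By (A.3), $\mu\ge ck$. Hence $|\mathbf A|\ge\mu/2$ on a subinterval of length $ch$, and (A.6) gives $Q\ge ch\mu^2$. For $x\in I$, (2.3) yields
$$\Big|\int\zeta\cdot\mathbf B-\theta'(x)Q\Big|\le Ch^2\mu^2\le ChQ .$$
Both bounds in (A.5) are at most $C\varepsilon\mu(h+w)h^{-1/2}\le Ch^2\mu^2\le ChQ$. In particular, $\hat{\mathbf A}[\zeta]<Q/2$ has probability at most $Ch^2$. Since the ratio is truncated, we conclude that
$$\sup_xE\{\tilde\vartheta(x)-\theta'(x)\}^2\le Ch^2.\tag{A.7}$$

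*The corrected estimator.* Put $N(f)=\|f/(\rho+k)\|$. Let $U$ be a nonrandom interval, and suppose that $|\chi|\le C1_U$. The function $\chi$ may depend on the parts preceding the one used for $\hat T$. By (2.3),
$$\hat T(\chi)-\int\chi\theta'=R_1+R_2,\qquad R_1=\int\chi\,(\mathbf q\cdot\mathbf A-1)(\theta'-\tilde\vartheta),\tag{A.8}$$
where $R_2$ is the estimation error of the last two terms in (4.2).

By (A.3) and (A.6), $\max(|\tilde{\mathbf A}|,h)\asymp\rho+k$. Thus $|\mathbf q|+w|\mathbf q'|\le C/(\rho+k)$. By (A.5), the conditional root mean square of $R_2$ is at most
$$C\varepsilon\{N(1_U)+wN(\chi')\}.\tag{A.9}$$
Next,
$$|\mathbf q\cdot\mathbf A-1|\le|\mathbf q|\,|\tilde{\mathbf A}-\mathbf A|+1\{|\tilde{\mathbf A}|<h\}.$$
Where the indicator is one, $\rho+k\le Ch$, and by (A.3) this set has measure at most $Ch$. The Cauchy–Schwarz inequality gives
$$\int_U|\mathbf q\cdot\mathbf A-1|\le C(\varepsilon^{5/8}+h^{3/2})N(1_U).$$
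By (A.7) and Minkowski's inequality, the root mean square of $R_1$ is at most
$$C(h\varepsilon^{5/8}+h^{5/2})N(1_U)\le C\varepsilon N(1_U).\tag{A.10}$$

Choose $\mathcal N$ and $c_2>0$ so that $\rho\ge c$ within distance $2c_2$ of $\xi$ and of $x_1$. Take $U=[\xi-2c_2,x_1+2c_2]\cap[0,1]$. In the regular case we arrange that $\rho\ge c$ on all of $U$, and then $N(1_U)\le C$. In every case, (A.3) gives $N(1)\le Ck^{-1/2}$.

Let $|u-\xi|\le c_2$, and let $\chi=\chi_uf$, where $f$ has bounded supremum norm and Lipschitz constant. Then $N(\chi')\le C\{b^{-1/2}+N(1_U)\}$. Since $\varepsilon wb^{-1/2}=b^2$, the bounds (A.9) and (A.10) are both $O(r_n)$. With $u=0$ and (4.1), this proves the theorem for $\log\phi(x_1)$.

*The forecast.* We have just shown that $\hat\Delta(u)$ has mean squared error $O(r_n^2)$ for $|u-\xi|\le c_2$. For any other $u$, use $U=[0,1]$ and $b^2=w^{4/5}h^2$. The root mean squared error is then at most $C(\varepsilon k^{-1/2}+b^2/k)\le Ch^{9/5}$, whose square is $O(\varepsilon)$. Since $|\Delta(u)|\ge c|u-\xi|$, Chebyshev's inequality gives
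$$E|\tilde\xi-\xi|\le\int_0^1\min\{1,Cr_n^2(u-\xi)^{-2}\}\,du+C\varepsilon\le Cr_n .$$
By (2.4), (4.1) and (A.5), the error of $\hat a(u)$ is
$$-\Big\{\hat T(\chi_u\tilde\gamma)-\int\chi_u\tilde\gamma\theta'\Big\}\tag{A.11}$$
plus a term whose root mean square is at most $C(b^2+\|\tilde\gamma-\gamma\|)$.

Suppose that $nw^{12}\le1$. Taylor's formula gives
$$F+\log w=a(x_1)-a(\tilde\xi)+L(\tilde\xi,0)+\Psi(\tilde\xi)\Delta(\tilde\xi)+O(\Delta(\tilde\xi)^2).$$
Here $\Delta(\tilde\xi)=O_p(r_n)$, and $\sup|\tilde\gamma-\Psi|=o_p(1)$ because $w\to0$. By (A.4), $\hat\Lambda(W_1)=L(\tilde\xi,0)+O_p(n^{-1/3})$. The error of (4.3) is therefore
$$\hat T(\chi)-\int\chi\theta'+O_p(b^2+n^{-1/3})+o_p(r_n),\qquad\chi=\chi_{\tilde\xi}\{\tilde\gamma(\tilde\xi)-\tilde\gamma\}.\tag{A.12}$$
This is $O_p(r_n)$, because $n^{-1/3}=(nw^{12})^{1/6}\varepsilon$.

Suppose that $nw^{12}>1$. Then $r_n=o(w)$, so $\Xi\subset[\xi-3c_1w,\xi]$ with probability tending to one. For small $c_1$ and $w_0$, every $u$ in this interval satisfies $u\ge0$, $|u-\xi|\le c_2$ and $s(u)\in[0,1]$. For such $u$,
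$$F+\log w=a(x_1)-a(u)+L(u,s(u)).$$
We have $|L_s|\le Cw$, $|L_{ss}|\le Cw^2$ and $w|\hat s-s|\le t_0|\hat\Delta-\Delta|$. Hence $\int W_2L$ differs from the average of $L(u,s(u))$ over $\Xi$ by $O_p(r_n+w^2b_2^2)$. Also $\|W_2\|^2\le C/(wb_2)=Cn^{1/5}$. By (A.4) and (A.11), the error of (4.4) is $O_p(r_n+n^{-2/5})=O_p(r_n)$. This proves Theorem 2.

The first assertion of Corollary 1 follows from Theorems 1 and 2. If $\phi$ is known, use (4.3) with $\tilde\xi=\xi$, $\hat\Delta(\xi)=0$ and $\hat T(\chi)=\int\chi\theta'$. Only $\tilde\pi$ and $\tilde\gamma$ are then needed as pilots, and the error is $O_p(b^2+n^{-1/3})$ whenever $nw^2\to\infty$.

Conversely, let $nw^2$ be bounded along a subsequence. Take a smooth compactly supported $g_1$ with $g_1(\tau(\xi))\ne g_1(\tau(x_1))$. Put $g^*=g+\lambda g_1$ and $a^*=a-\lambda g_1\circ\tau$, for a small fixed $\lambda$. Then $|D|\le Cw$ in the window, while the change in $F$ tends to a nonzero constant. The testing argument of Section A.1 applies. ∎

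**A.3. Proof of Theorem 3.** Now $b^2+n^{-1/3}=o(\varepsilon)$. By (4.1) and (A.12), for either target and each cyclic permutation, the error is $R_1+R_2+o_p(\varepsilon)$ in the notation of (A.8). The weight $\chi$ is bounded and tends to $\omega1_{[\xi,x_1]}$ in $L_2$, in probability. Also $w\|\chi'\|\le Cwb^{-1/2}=Cb^2/\varepsilon\to0$.

On $U$ we have $|\tilde{\mathbf A}|>h$ for large $n$. The term $h^{5/2}$ in (A.10) is therefore absent, and $R_1=O_p(h\varepsilon^{5/8})=o_p(\varepsilon)$. Further, $R_2=w^{-2}\{\hat\Lambda(W)-\int WL\}$, where
$$W=\sum_{j=1}^2\big[\chi q_j\{K_j'-\tilde\vartheta(yK_j'-wK_j)\}-w(\chi q_j)'K_j\big].$$
We have $\int H_1=1/60$, $\int H_2=0$ and $1-(t_0-x)\theta'=-\tau'/\phi$. By (2.3), (A.6) and (A.7), $W$ tends in $L_2$, in probability, to
$$W_0=-1_{[\xi,x_1]}\,\frac{60\,\omega\tau'}{\phi^2\psi'(\tau)}\,(6s^2-6s+1).$$
Moreover, $\pi$ and $\tilde\pi$ tend uniformly to $\pi_0$. Thus (A.4) gives $R_2/\varepsilon=\sqrt n(P_m-P)(W_0/\pi_0)+o_p(1)$. Averaging over the six permutations replaces $P_m$ by the empirical measure of all $6m$ observations. The polynomial $6s^2-6s+1$ has mean zero and squared norm $1/5$, so the limiting variance is $\int W_0^2/\pi_0=V$. The summands are bounded, and the first assertion follows from the Lindeberg theorem.

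For the second assertion, fix a smooth $\delta_0$ with $\delta_0(0)=0$ and $\delta_0'$ compactly supported in $(\xi,x_1)$. Fix also a smooth $a_1$ and a smooth compactly supported $g_1$. For real $\lambda$, apply the compensating construction with $\delta=\lambda\varepsilon\delta_0$. Then add $\lambda w\varepsilon g_1$ to $g^*$, and add $\lambda w\varepsilon(wa_1-g_1\circ\tau^*)$ to $a^*$, where $\tau^*=e^{\sigma^*}$. The resulting parameter $\eta_{n,\lambda}$ tends to $\eta_0$.

Since $w^2\varepsilon=n^{-1/2}$, expansion of (A.1) gives, uniformly on $[0,1]^2$,
$$\sqrt n\,D\to\lambda Z,\qquad Z=z_0s^2-\phi\,g_1'(\tau)s+a_1,\qquad z_0=-\frac{\phi^2\psi'(\tau)\delta_0'}{2\tau'}.$$
These experiments are therefore locally asymptotically normal in $\lambda$. Their information $I$ is the variance of $Z$ under $\pi_0(x)\,dx\,ds$. By (A.2),
$$F(\eta_{n,\lambda})-F(\eta_0)=\lambda\varepsilon\int\omega\delta_0'+o(\varepsilon).$$
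The local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5], with the loss $1\{|\cdot|>t\}$, gives the asserted bound with $(\int\omega\delta_0')^2/I$ in place of $V$.

Choose $g_1$ and $a_1$ so that $Z$ approaches $z_0(s^2-s+1/6)$ in $L_2$. Then $I$ approaches $\int\pi_0z_0^2/180=\int_\xi^{x_1}(\delta_0')^2/v$. Finally, let $\delta_0'$ approach $\omega v$ in $L_2[\xi,x_1]$. The variance in the bound then approaches $V$. ∎

**A.4. Proof of Theorem 4.** We work on the part of the triangle with $u\le x$. The moment matrix of the local quadratic fit has a uniformly bounded inverse there. Indeed, for small $h$, the rescaled neighborhood of each point contains a fixed $45^\circ$ wedge or a fixed quadrant of $[-1,1]^2$.

The fit reproduces quadratics, so uniformly
$$\hat p_x-p_x=Z_1+o(h),\qquad\hat p_y-p_y=Z_2+o(h).$$
Each $Z_j(u,y)$ is a centered average of independent terms. Before centering, these terms are bounded by $Ch^{-3}$ and vanish unless the observation lies in the square of side $2h$ around $(u,y)$. Note that $(nh^4)^{-1}\asymp h$. Hence $EZ_j^2\le Ch$ and $EZ_j^4\le Ch^2$.

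Bernstein's inequality on a fine grid gives $\sup|Z_j|=O_p(n^{-1/10}\sqrt{\log n})$ and $\sup|\hat p-p|=O_p(n^{-3/10}\sqrt{\log n})=o_p(h)$. The errors $e_j=\hat\ell_j-\ell_j$ thus satisfy, uniformly,
$$e_1=Z_1/p+o_p(h),\qquad e_2=yZ_2/p+o_p(h).$$
Since $\ell_1-\theta'\ell_2$ does not depend on $y$,
$$\log\frac{\check\phi(x)}{\phi(x)}=\int_0^x\frac{\mathrm{Cov}_u(e_1-\theta'e_2,\ \ell_2+e_2)}{\mathrm{Var}_u(\ell_2+e_2)}\,du.\tag{A.13}$$
The denominator tends uniformly, in probability, to $\mathrm{Var}_u(\ell_2)$, which is continuous and positive on $[0,x]$.

Let $W$ be any bounded nonrandom function. The variance of $\int WZ_j\,dy$ is $O(n^{-1}h^{-3})=O(h^2)$, uniformly in $u$. The numerator in (A.13) therefore has $L_1$ norm $O_p(h)$, and replacing the denominator by its limit costs $o_p(h)$. For the same reason, products of two section means of the errors contribute $O_p(h^2)$. The variance of $\iint WZ_j$ is $O(n^{-1}h^{-2})=o(h^2)$, so the linear terms contribute $o_p(h)$. We are left with
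$$\log\frac{\check\phi(x)}{\phi(x)}=\int_0^x\frac{\mathrm E_u\{(yZ_1Z_2-\theta'y^2Z_2^2)/p^2\}}{\mathrm{Var}_u(\ell_2)}\,du+o_p(h).\tag{A.14}$$

The integral in (A.14) has variance $o(h^2)$. To see this, consider first two points whose squares are disjoint. The covariances between their $Z_j$ are $O(n^{-1})$, and the fourth joint cumulants are $O(n^{-3}h^{-10})=o(h^2)$. The remaining pairs of points form a set of measure $O(h^2)$, on which we use $EZ_j^4\le Ch^2$.

It remains to compute the mean. Away from the boundary, the equivalent kernels of $Z_1$ and $Z_2$ are $t_jK(t_1)K(t_2)/\{h^3\int t^2K(t)\,dt\}$ for $j=1,2$, in the rescaled coordinates $(t_1,t_2)$. At each interior point, therefore,
$$nh^4EZ_2^2\to c_Kp,\qquad nh^4EZ_1Z_2\to0,$$
the latter by the symmetry of $K$. Both sequences are uniformly bounded up to the boundary. Dominated convergence in (A.14) completes the proof. ∎
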